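\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\var}{{\rm Var}}
\newcommand{\tr}{{\rm tr}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\title{Optimal unbiased least squares regression\\ via stochastic gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study unbiased estimation of the solution $\theta^*$ of an on-line least squares regression
in dimension $d$ with condition number $\kappa$. Averaged stochastic gradient descent is biased,
and has expected excess risk $O(c/k)$ after $k$ time-steps, where $c$ does not involve $\kappa$.
Kahal\'e removes the bias at the price of a factor $\ln^{1+\delta}\kappa$, for any $\delta>1$.
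We construct an unbiased estimator with expected excess risk $O(c/k)$ and expected running time
$O(k\min\{m,\ln 2\kappa\})$, where $m=d$ for bounded covariates and $m=O(d\ln 2d)$ in general.
It uses no information on $\kappa$ and performs $O(d)$ operations per time-step. The smallest
eigenvalue of the Hessian can thus be eliminated from both the time and the risk. We also prove
a lower bound for all unbiased estimators, with arbitrary stopping rules. For bounded covariates
and an expected number $K$ of samples, the minimax unbiased excess risk is
$(c/K)\min\{d,\ln(e+\kappa/K)\}$, up to absolute constants.
\end{abstract}

\section{Introduction}
Averaging independent runs of a Monte Carlo algorithm reduces its variance but leaves its bias
unchanged. Estimators without bias are therefore well suited to parallel computation and to the
construction of confidence intervals. Randomized multilevel Monte Carlo (RMLMC) methods
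\citep{mcleish,glynnrhee,rheeglynn}, which are related to the multilevel method of
\citet{giles}, turn a convergent sequence of biased estimators into an unbiased one with a random
running time. This paper determines how much efficiency must be given up to remove the bias in
on-line least squares regressions.

Let $(x,y)$ be a square-integrable random element of $\mathbb{R}^d\times\mathbb{R}$, observed
through independent copies $(x_t,y_t)$, $t\ge0$, which we call samples. We suppose that the
Hessian $H:=E(xx^T)$ of $L(\theta):=\frac12E((y-x^T\theta)^2)$ has smallest eigenvalue
$\lambda_{\min}>0$. The minimizer of $L$ is then $\theta^*=H^{-1}E(yx)$. Stochastic gradient
descent (SGD), with step-size $\gamma$ and deterministic start $\theta_0$, is the recursion
\begin{equation}\label{eq:sgd}
\theta_{t+1}=\theta_t-\gamma(x_t^T\theta_t-y_t)x_t .
\end{equation}
Under a moment assumption with parameters $\sigma$ and $R$, recalled in
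Section~\ref{sub:assumption}, \citet{bach} show that a time-average of $k$ iterates has expected
excess risk $O(c/k)$, where
\[
c:=\sigma^2d+\|\theta_0-\theta^*\|^2/\gamma
\]
and $\gamma$ is of order $1/R^2$. Their bound is free of the condition number
$\kappa:=R^2/\lambda_{\min}$, but the time-average is biased.

The closest earlier result is Theorem~3.1 of \citet{kahale}, which corrects this bias by RMLMC.
For each $\delta>1$, it gives an unbiased estimator with expected running time $O_\delta(k)$ and
expected excess risk $O_\delta(c\ln^{1+\delta}(2\kappa)/k)$. The exponent of the logarithm thus
exceeds~$2$. We know of no later improvement of this tradeoff, and of no lower bound showing that
any loss is necessary.

\subsection{Contributions}
Let $m=d$ if $\|x\|\le R$ almost surely, and $m=d(9+\lceil\log_2d\rceil)$ otherwise.
Table~\ref{tab} summarizes our upper bounds, which hold under the assumptions of \citet{kahale}.
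Our main estimator lowers the product of time and risk from $c\ln^{1+\delta}(2\kappa)$ to
$c\min\{m,\ln 2\kappa\}$. In particular, this product stays bounded as $\lambda_{\min}$ goes
to~$0$. The estimator needs no information on $H$, $\sigma$ or $\theta^*$. Like SGD, it stores
$O(1)$ vectors and performs $O(d)$ arithmetic operations per sample.

\begin{table}[h]
\centering
\caption{Unbiased estimators with $\gamma=1/R^2$. Factors that are absolute or depend only on
$\delta>1$ are omitted. Only the last row requires a known $\mu\le\lambda_{\min}$.}\label{tab}
\smallskip
\begin{tabular}{lll}\hline
Estimator & Expected time & Expected excess risk\\\hline
\citet{kahale} & $k$ & $(c/k)\ln^{1+\delta}(2\kappa)$\\
Theorem~\ref{th:main}, $q=1$ & $k\min\{m,\ln2\kappa\}$ & $c/k$\\
Theorem~\ref{th:main}, $q=1/m$ & $k$ & $cm/k$\\
Theorem~\ref{th:budget}(i) & $k$ & $(c/k)\ln^{\delta}(e+\kappa/k)$\\
Theorem~\ref{th:budget}(ii) & $k$ & $(c/k)\ln(e+R^2/(\mu k))$\\\hline
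\end{tabular}
\end{table}

Theorem~\ref{th:lower} shows that the remaining loss cannot be avoided. Consider the regressions
with $\|x\|\le R$, $\lambda_{\min}\ge\mu$ and $c\le\bar c$, where $\mu\le R^2/(2d)$. Any unbiased
estimator that uses at most $K$ samples on average, whether or not it is based on SGD, has
worst-case expected excess risk at least
\[
\frac{\bar c}{2400K}\min\Big\{d,\ \ln\Big(e+\frac{R^2}{\mu K}\Big)\Big\}.
\]
Our estimators attain this order. When $\|x\|\le R$ is relaxed to the moment assumption, the
upper and lower bounds still match if the logarithm is at most $d$, and otherwise differ by a
factor $O(\ln2d)$.

Three ideas are used. First, we bound the sum over all levels of the time variance products,
rather than each product separately. This elementary step saves one logarithm. Second, we build
a \emph{probe estimator}, in which a covariate is run through the noiseless SGD recursion and its
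squared norm sets the probability of continuing the simulation. This removes $\lambda_{\min}$.
Third, the lower bound follows from a drift inequality for a P\'olya urn, which lets us handle
every stopping rule.

\subsection{Other related work}
We take from \citet{kahale} the coupled SGD runs with random starts and the addition of a
randomly skipped correction to a time-average. The coupling goes back to \citet{glynnrhee}.
\citet{asi} use level probabilities proportional to $2^{-l}$, as we do, to estimate the minimizer
of a Lipschitz strongly convex function. Their estimator has a small nonzero bias, and both its
time and its variance are logarithmic in the inverse of that bias. \citet{blanchet} obtain
unbiased minimizers from sample average approximations. \citet{derezinski} show that least
squares is unbiased under volume-rescaled sampling. When only independent draws of $x$ are
available, the number of draws they need grows in general linearly with a condition number of
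the distribution.

Killing a simulated particle with a probability that depends on its state is the Russian
roulette of particle transport \citep{spanier}. \citet{luo} use an adaptive roulette to truncate
Krylov methods. Products of random factors are used by \citet{agarwal} to estimate inverse
Hessians, and by \citet{moka} to estimate a reciprocal mean. Dirichlet priors give lower bounds
for missing mass estimation in \citet{rajaraman}. The easy case of our lower bound is a version
of the sequential Cram\'er--Rao inequality of \citet{wolfowitz}.

Section~\ref{se:notation} fixes the notation. Section~\ref{se:upper} builds the estimators,
Section~\ref{se:lower} establishes their optimality, and Section~\ref{se:conc} concludes. The
longer proofs are deferred to the appendix.

\section{Notation and Background}\label{se:notation}
We write $\|v\|$ for the Euclidean norm, $\|v\|_H^2:=v^THv$, and $e_1,\dots,e_d$ for the
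canonical basis. The positive semi-definite order is denoted by $\preccurlyeq$. The letter $C$
stands for an absolute constant that may change from line to line. Running time means the number
of samples drawn.

\subsection{Bias and Variance}
For a square-integrable vector $\psi$, let $\var_H(\psi):=E\|\psi-E\psi\|_H^2$. Then
\begin{equation}\label{eq:bv}
2\big(E(L(\psi))-L(\theta^*)\big)=E\|\psi-\theta^*\|_H^2=\|E\psi-\theta^*\|_H^2+\var_H(\psi).
\end{equation}
Averaging independent copies of an unbiased estimator does not change the product of its
expected time and expected excess risk. This product is the usual measure of efficiency
\citep{glynnwhitt}.

\subsection{Main Assumption}\label{sub:assumption}
All our upper bounds are proved under the following assumption of \citet{bach}.
\begin{description}
\item[Assumption 1.] For some $\sigma\ge0$ and $R>0$,
\[
E\big((y-x^T\theta^*)^2xx^T\big)\preccurlyeq\sigma^2H
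\qquad\text{and}\qquad
E\big(\|x\|^2xx^T\big)\preccurlyeq R^2H.
\]
\end{description}
The second inequality holds when $\|x\|\le R$. It implies $\tr(H)\le R^2$, because
$\tr(H)^2\le E\|x\|^4\le R^2\tr(H)$. We fix $\gamma\in(0,1/R^2]$ and set
\[
\Delta:=\theta^*-\theta_0,\qquad Q:=I-\gamma H,\qquad \xi:=\gamma\lambda_{\min}.
\]
Thus $\xi\le1/d$ and $0\preccurlyeq Q\preccurlyeq(1-\xi)I$. \citet{kahale} also allows
$1/R^2<\gamma<2/R^2$. Nothing is lost by omitting this range, since his bound there is no better
than at $\gamma=1/R^2$.

Set $\chi:=1$ if $\|x\|\le R$ is known to hold almost surely, and
$\chi:=9+\lceil\log_2d\rceil$ otherwise. Let $m:=\chi d$.

\subsection{Time-average estimators}
For integers $k,n\ge1$, let
\[
\bar\theta_k:=\frac1k\sum_{t=k}^{2k-1}\theta_t,\qquad \bar Q_n:=\frac1n\sum_{t=n}^{2n-1}Q^t.
\]
The running time of $\bar\theta_k$ is at most $2k$, and
\begin{equation}\label{eq:base}
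E(\bar\theta_k)=\theta^*-\bar Q_k\Delta,\qquad \var_H(\bar\theta_k)\le 8c/k .
\end{equation}
The equality holds because $E(\theta_t)=\theta^*-Q^t\Delta$. The inequality follows from
\citet[Lemma~2.1]{kahale}, which bounds this variance under Assumption~1 by
$(8/k)(\sigma^2d/(2-\gamma R^2)+\|\Delta\|^2/\gamma)$. It remains to estimate $\bar Q_k\Delta$
without bias.

\section{Unbiased time-average estimators}\label{se:upper}
Section~\ref{sub:diff} studies differences of coupled SGD runs, and Section~\ref{sub:probe} uses
them to define the probe estimator. Section~\ref{sub:main} combines the two.
Section~\ref{sub:budget} describes simpler estimators whose expected time is always $O(k)$.
Distinct components of an estimator use independent samples and independent auxiliary variables.

\subsection{Coupled differences}\label{sub:diff}
Given integers $0\le s\le t$, draw $t$ samples. Run \eqref{eq:sgd} from $\theta_0$ on all of
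them, and run it from $\theta_0$ on the last $s$ of them. Let $D(s,t)$ be the first output minus
the second. It is computed in one pass, in time $t$.

\begin{lemma}\label{le:diff}
We have $E(D(s,t))=(Q^s-Q^t)\Delta$. There are positive semi-definite matrices $\Sigma_t$,
$t\ge0$, such that, for $0\le s\le t$ and $n\ge0$,
\[
E\big(D(s,t)D(s,t)^T\big)\preccurlyeq2(\Sigma_s+\Sigma_t)
\qquad\text{and}\qquad
\sum_{i\ge n}\tr(H\Sigma_i)\le c\,e^{-\xi n}.
\]
\end{lemma}

Fix $k\ge1$ and let $n_l:=k2^l$ for $l\ge0$. Let $V_l:=D(J,J')$, where $J$ and $J'$ are
independent and uniform on $\{n_l,\dots,2n_l-1\}$ and $\{2n_l,\dots,4n_l-1\}$. Sampling $V_l$
takes time at most $4n_l$. By Lemma~\ref{le:diff},
\[
n_lE\|V_l\|_H^2\le2\sum_{t=n_l}^{2n_l-1}\tr(H\Sigma_t)+\sum_{t=2n_l}^{4n_l-1}\tr(H\Sigma_t).
\]
Hence, for $l,j\ge0$,
\begin{equation}\label{eq:levels}
E(V_l)=(\bar Q_{n_l}-\bar Q_{n_{l+1}})\Delta,\qquad
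\sum_{i\ge j}n_iE\|V_i\|_H^2\le3c\,e^{-\xi n_j}.
\end{equation}
So, if level $l$ is selected with probability of order $2^{-l}$, the total variance is $O(c/k)$.
However, each level then adds order $k$ to the expected time, so these probabilities can be used
for finitely many levels only.

\subsection{The probe estimator}\label{sub:probe}
For $t\ge1$, let $P_t:=I-\gamma x_tx_t^T$ and $M_t:=P_t\cdots P_1$, with $M_0:=I$. The
\emph{probe} is the sequence $v_t:=M_tx_0$. It has two useful properties. First,
$E(v_tx_0^T)=Q^tH$. Second, $\sum_t\gamma E\|v_t\|^2\le d$ (Lemma~\ref{le:basic}). A simulation
that reaches time $t$ with probability about $\gamma\|v_t\|^2$ should therefore last $O(d)$ steps
on average, whatever the spectrum of $H$. To exploit this, we write $\Delta$ as a sum of terms
that each contain a factor $Q^tH$. For $\beta>0$, we have
$\int_0^\infty\gamma HQ^{\lfloor\beta u\rfloor}\,du=\beta^{-1}I$, and so
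\begin{equation}\label{eq:identity}
\Delta=2\beta\int_0^\infty\gamma Q^{\lfloor u\rfloor}H
\Big(Q^{\lfloor\beta u\rfloor-\lfloor u\rfloor}-Q^{\lfloor2\beta u\rfloor-\lfloor u\rfloor}\Big)
\Delta\,du .
\end{equation}
We estimate $Q^{\lfloor u\rfloor}H$ with the probe, and the rest of the integrand with a coupled
difference.

For $l\ge0$, let $b_l:=2^l-1$ and
\[
X_l:=\gamma\|v_{b_l}\|^2,\qquad S_l:=\min\{1,X_0,\dots,X_l\}.
\]
Draw $u_l$ uniformly in $[b_l,b_{l+1})$ and $\beta_l$ uniformly in $[2,3]$. Set
$J_l:=\lfloor u_l\rfloor$ and
\[
D_l:=D\big(\lfloor\beta_lu_l\rfloor-J_l,\ \lfloor2\beta_lu_l\rfloor-J_l\big),\qquad
\Gamma_l:=2^{l+1}\beta_l\gamma\,(x_0^TD_l)\,v_{J_l},
\]
where each $D_l$ uses its own samples. With $U$ uniform on $(0,1)$, the probe estimator is
\[
G:=\sum_{l\,:\,S_l>U}\frac{\Gamma_l}{S_l}.
\]
The sequence $(S_l)$ is nonincreasing and $S_l$ is known at step $b_l$ of the probe. The
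simulation therefore stops at the first $l$ with $S_l\le U$.

\begin{lemma}\label{le:probe}
The expected running time of $G$ is at most $23d$. Moreover, $E(G)=\Delta$ and
$E\|G\|_H^2\le C\chi c$.
\end{lemma}

For integers $n,r\ge1$, let $\bar G$ be the average of $r$ independent copies of $G$. Draw $J$
uniformly in $\{n,\dots,2n-1\}$ and set $F_{n,r}:=M_J\bar G$, where $M_J$ is built from new
samples and applied one factor at a time.

\begin{lemma}\label{le:tail}
The expected running time of $F_{n,r}$ is at most $2n+23dr$. Moreover,
$E(F_{n,r})=\bar Q_n\Delta$ and
\[
E\|F_{n,r}\|_H^2\le\frac cn+\frac{C\chi c}{r}\,e^{-\xi n}.
\]
\end{lemma}

\subsection{Unbiased estimator construction}\label{sub:main}
We use the differences $V_l$ below a random level $\ell\le m$, and estimate the sum of all the
remaining levels with probes. The level $\ell$ is chosen by a pilot run.

\subsubsection{The pilot run}
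Let $g$ be a standard Gaussian vector in $\mathbb{R}^d$ and let
$\tau:=\min\{t\ge1:\|M_tg\|\le1/20\}$. The pilot simulates $\lceil250\ln m\rceil$ independent
copies of $\tau$ in succession. Let $T$ be their sum, which is also the length of the pilot.

\begin{lemma}\label{le:pilot}
We have $E(e^{-\xi T})\le1/m$ and $E(T)\le C\ln^2(2d)/\xi$.
\end{lemma}

\subsubsection{Construction of $Z_k$ and of $\hat\theta_k$}
Let $\ell$ be the smallest $l\ge0$ such that $n_l\ge d+T$ or $l=m$. Set
$r:=\lceil n_\ell/d\rceil$ if $\ell<m$, and $r:=\chi n_m$ if $\ell=m$. Draw $N$ with
$\Pr(N=l)=2^{-l-1}$ for $l\ge0$, and let
\[
Z_k:=\begin{cases}2^{N+1}V_N&\text{if }N<\ell,\\ 2^{\ell}F_{n_\ell,r}&\text{if }N\ge\ell.\end{cases}
\]
The pilot need not be completed. We draw $N$ first, and interrupt the pilot after
$n_{\min\{N,m\}}$ samples if it is still running. In that event $N<\ell$ if $N<m$, and $\ell=m$
if $N\ge m$, so $Z_k$ can still be computed. In all cases, the pilot uses at most
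$n_{\min\{N,\ell\}}$ samples.

Finally, fix $q\in(0,1]$, let $B$ be a Bernoulli variable with mean $q$, and set
\[
\hat\theta_k:=\bar\theta_k+q^{-1}BZ_k,
\]
where $Z_k$ is simulated only if $B=1$.

\begin{theorem}\label{th:main}
Suppose that Assumption~1 holds, that $H$ is positive-definite and that $0<\gamma\le1/R^2$. Let
$k\ge1$, $q\in(0,1]$ and
\[
\Lambda_k:=\min\Big\{m,\ \ln\Big(e+\frac{\ln^2(2d)}{\xi k}\Big)\Big\}.
\]
Then $E(\hat\theta_k)=\theta^*$, the expected running time of $\hat\theta_k$ is at most
$2k+Cqk\Lambda_k$, and
\[
E(L(\hat\theta_k))-L(\theta^*)\le\frac{Cc}{qk}.
\]
\end{theorem}
Since $d\le1/\xi$, we have $\Lambda_k\le C\min\{m,\ln(2/\xi)\}$ for every $k$.
\begin{proof}
Condition on $T$, which determines $\ell$ and $r$. Since $\Pr(N\ge\ell\mid T)=2^{-\ell}$,
\eqref{eq:levels} and Lemma~\ref{le:tail} give
\[
E(Z_k\mid T)=\sum_{l<\ell}(\bar Q_{n_l}-\bar Q_{n_{l+1}})\Delta+\bar Q_{n_\ell}\Delta
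=\bar Q_k\Delta
\]
and
\[
E(\|Z_k\|_H^2\mid T)\le\frac{6c}k+\frac ck+Cc\,\frac{2^\ell\chi}{r}\,e^{-\xi n_\ell}.
\]
If $\ell=m$, then $2^\ell\chi/r=1/k$. If $\ell<m$, then $2^\ell\chi/r\le m/k$ and $n_\ell\ge T$.
The last term is therefore at most $Cc(1+me^{-\xi T})/k$, and Lemma~\ref{le:pilot} yields
$E\|Z_k\|_H^2\le Cc/k$. By \eqref{eq:base}, $E(\hat\theta_k)=\theta^*$ and
$\var_H(\hat\theta_k)\le8c/k+q^{-1}E\|Z_k\|_H^2$. The risk bound follows from \eqref{eq:bv}.

If $\ell<m$, then $n_\ell\ge d$ and so $dr\le2n_\ell$. If $\ell=m$, then $dr=\ell n_\ell$. Given
$T$, the expected time of $Z_k$, pilot included, is thus at most
\[
\sum_{l<\ell}2^{-l-1}\,5n_l+2^{-\ell}(3n_\ell+23dr)\le k(26\ell+49).
\]
We have $\ell\le m$ and $\ell\le1+\log_2(1+(d+T)/k)$. Jensen's inequality,
Lemma~\ref{le:pilot} and $d\le1/\xi$ imply $E(\ell)\le C\Lambda_k$. As $\Lambda_k\ge1$, the time
bound follows.
\end{proof}

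\subsection{Unbiased estimators with a fixed budget}\label{sub:budget}
Let $(w_l,l\ge0)$ be a nondecreasing sequence with $w_0\ge1$, and let $p_l:=2^{-l-1}/w_l$. Select
level $l$ with probability $p_l$ and set $Z'_k:=V_l/p_l$. With the remaining probability, set
$Z'_k:=0$. This is the single term estimator of \citet{rheeglynn}. Let
$\tilde\theta_k:=\bar\theta_k+Z'_k$.

\begin{theorem}\label{th:budget}
Under the conditions of Theorem~\ref{th:main}, $E(\tilde\theta_k)=\theta^*$ in each of the
following cases.
\begin{enumerate}
\item[(i)] Let $\delta>1$ and $w_l=(l+1)^\delta$. For a constant $C_\delta$ depending only on
$\delta$, the expected running time is at most $C_\delta k$ and the expected excess risk is at
most $C_\delta(c/k)\ln^\delta(e+1/(\xi k))$.
\item[(ii)] Let $0<\mu\le\lambda_{\min}$, let $j\ge0$ be the smallest integer with
$\gamma\mu n_j\ge1$, and let $w_l=(j+1+l)^2/(j+1)$. The expected running time is at most $6k$ and
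the expected excess risk is at most $C(c/k)\ln(e+1/(\gamma\mu k))$.
\end{enumerate}
\end{theorem}
\begin{proof}
The expected time of $Z_k'$ is at most $2k\sum_l1/w_l$. The sum is finite in case (i) and at
most $2$ in case (ii). In case (i), let $j\ge0$ be the smallest integer with $\xi n_j\ge1$. In
both cases $\xi n_j\ge1$, so \eqref{eq:levels} gives
\[
E\|Z'_k\|_H^2=\frac2k\sum_{l\ge0}w_ln_lE\|V_l\|_H^2
\le\frac{6c}k\Big(w_j+\sum_{i\ge1}w_{j+i}\exp(-2^i)\Big).
\]
For $i\ge0$, we have $w_{j+i}\le(j+1)^\delta(i+1)^\delta$ in case (i), and
$w_{j+i}\le(j+1)(i+2)^2$ in case (ii). The right-hand side is thus at most
$C_\delta c(j+1)^\delta/k$ and $Cc(j+1)/k$, respectively. In particular $Z'_k$ is integrable, and
$E(Z'_k)=\sum_lE(V_l)=\bar Q_k\Delta$. We conclude with \eqref{eq:bv}, \eqref{eq:base} and the
definition of $j$.
\end{proof}

\section{Optimality}\label{se:lower}
\subsection{A lower bound for all unbiased estimators}
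Fix $d$, $R$, $\theta_0$, $\mu>0$ and $\bar c>0$. Let $\mathcal P$ be the set of distributions of
$(x,y)$ with $\lambda_{\min}\ge\mu$ that satisfy Assumption~1 for some $\sigma$ with
$\sigma^2d+R^2\|\theta_0-\theta^*\|^2\le\bar c$. Let $\mathcal P_b$ consist of those for which
$\|x\|\le R$ almost surely.

Let $\mathcal F_t$ be generated by the first $t$ samples and an independent random seed. A
\emph{sequential estimator} consists of a stopping time $N$ of $(\mathcal F_t)$ and an
$\mathcal F_N$-measurable vector $\hat\theta$. It may depend on $d,R,\theta_0,\mu,\bar c$, and
its computations are unrestricted.

\begin{theorem}\label{th:lower}
Let $\mu\le R^2/(2d)$ and $K\ge1$. If a sequential estimator satisfies $E(N)\le K$ and
$E(\hat\theta)=\theta^*$ for every distribution in $\mathcal P_b$, then
\[
\sup_{\mathcal P_b}\big(E(L(\hat\theta))-L(\theta^*)\big)\ge\frac{\bar c\,\Lambda}{2400K},
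\qquad\text{where}\quad
\Lambda:=\min\Big\{d,\ \ln\Big(e+\frac{R^2}{\mu K}\Big)\Big\}.
\]
\end{theorem}
The condition on $\mu$ is mild, as $\mathcal P$ is empty when $\mu>R^2/d$. The instances that
produce the factor $\Lambda$ are noiseless. They have of order $\Lambda$ rarely observed
coordinates, whose unknown frequencies are spread over many scales. Informally, the estimator has
to compensate for the runs in which a coordinate is never seen. To do so it must learn the
frequency of that coordinate, and this has a separate cost at each scale.

\subsection{Computational Cost Analysis}
For a set $\mathcal Q$ of distributions, let $\mathcal R(K,\mathcal Q)$ be the infimum of the
worst-case expected excess risk over the sequential estimators that are unbiased and satisfy
$E(N)\le K$ throughout $\mathcal Q$.

\begin{corollary}\label{cor}
There is an absolute constant $K_0$ such that, for $K\ge K_0$ and $\mu\le R^2/(2d)$,
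\[
\frac{\bar c\,\Lambda}{2400K}\le\mathcal R(K,\mathcal P_b)\le\frac{C\bar c\,\Lambda}K
\]
and
\[
\frac{\bar c\,\Lambda}{2400K}\le\mathcal R(K,\mathcal P)
\le\frac{C\bar c}K\min\Big\{d\ln(2d),\ \ln\Big(e+\frac{R^2}{\mu K}\Big)\Big\}.
\]
\end{corollary}
\begin{proof}
The lower bounds follow from Theorem~\ref{th:lower} and $\mathcal P_b\subset\mathcal P$. Take
$\gamma=1/R^2$, so that $c\le\bar c$. The estimators of Theorem~\ref{th:main}, with $q=1/m$, and
of Theorem~\ref{th:budget}(ii) have expected time at most $K_0k$ for an absolute constant $K_0$.
Set $k=\lfloor K/K_0\rfloor$ and use the one with the smaller risk bound.
\end{proof}

The biased time-average has risk $O(\bar c/K)$ on $\mathcal P$, so the factor $\Lambda$ is due to
unbiasedness alone. Knowledge of $\mu$ is not needed when the problem is ill-conditioned
relative to $k$. Indeed, let $\gamma=1/R^2$, $q=1$ and $k\le(R^2/\mu)^{1/2}$. On $\mathcal P_b$,
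the estimator $\hat\theta_k$ has risk $O(\bar c/k)$ and expected time at most
$K=Ck\min\{d,\ln(R^2/\mu)\}$. For this $K$, the factor $\Lambda$ is of order
$\min\{d,\ln(R^2/\mu)\}$, so the lower bound is also of order $\bar c/k$.

\section{Conclusion}\label{se:conc}
For least squares regressions with bounded covariates, the best worst-case risk of an unbiased
estimator exceeds the bound of \citet{bach} by a factor of order $\min\{d,\ln(e+\kappa/K)\}$.
This risk is attained by SGD-based estimators with $O(d)$ operations per sample. We have not
optimized the absolute constants or tested the estimators numerically. Two questions remain open.
For unbounded covariates and condition numbers exponentially large in $d$, our bounds differ by
a factor up to $O(\ln2d)$. Also, optimality is proved in terms of the single parameter $c$, and a
smaller factor may be possible when $\sigma^2d$ is much larger than $R^2\|\theta_0-\theta^*\|^2$.

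\appendix
\section{Preliminary matrix inequalities}
The $P_t$ are independent, identically distributed and symmetric, with mean $Q$. Hence $M_t$ and
$M_t^T$ have the same distribution. Set
\[
h_t:=\gamma E\|v_t\|^2=\gamma E\,\tr(M_tHM_t^T)=\gamma E\,\tr(M_t^THM_t).
\]
Parts (a) and (b) below are essentially in \citet[Appendices A and E]{kahale}. Part (c) is the
usual regret argument for on-line gradient descent.

\begin{lemma}\label{le:basic}
For $z\in\mathbb{R}^d$ and $n\ge0$:
\begin{enumerate}
\item[(a)] $\gamma\sum_{t\ge n}E\|M_tz\|_H^2\le E\|M_nz\|^2\le e^{-\xi n}\|z\|^2$.
\item[(b)] The sequence $(h_t)$ is nonincreasing and $\sum_{t\ge0}h_t\le d$. Hence
$h_n\le d/(n+1)$.
\item[(c)] $\sum_{t<n}E\|M_tz\|_H^2\le2n\|z\|_H^2$.
\item[(d)] $E\max_{t\le n}\|M_tz-z\|^2\le3\gamma n\|z\|_H^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Assumption~1 and $\gamma R^2\le1$,
\[
E\|P_1z\|^2=\|z\|^2-2\gamma\|z\|_H^2+\gamma^2E\big(\|x\|^2(x^Tz)^2\big)
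\le\|z\|^2-\gamma\|z\|_H^2\le e^{-\xi}\|z\|^2 .
\]
Applying this conditionally to $z_t:=M_tz$ and telescoping gives (a). Applying it to $v_t$ shows
that $(h_t)$ is nonincreasing. Since $h_t=\gamma\sum_iE\|M_te_i\|_H^2$, (a) implies (b). Next,
writing $x$ for $x_{t+1}$,
\begin{equation}\label{eq:regret}
\|z_{t+1}-z\|^2-\|z_t-z\|^2
=-2\gamma(x^Tz_t)^2+2\gamma(x^Tz_t)(x^Tz)+\gamma^2\|x\|^2(x^Tz_t)^2 .
\end{equation}
The right-hand side has expectation at most $-\gamma E\|z_t\|_H^2+2\gamma z^THQ^tz$, and
$HQ^t\preccurlyeq H$. Summing over $t<n$ gives (c). The first two terms on the right of
\eqref{eq:regret} add up to at most $\gamma(x^Tz)^2/2$. Therefore
\[
\max_{t\le n}\|z_t-z\|^2\le\sum_{t<n}\Big(\frac\gamma2(x_{t+1}^Tz)^2
+\gamma^2\|x_{t+1}\|^2(x_{t+1}^Tz_t)^2\Big).
\]
Taking expectations and using (c) gives (d).
\end{proof}

When $x$ is unbounded, the probe can grow after its survival probability has been lowered. The
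next lemma controls this effect. Here and in Appendix~\ref{ap:probe}, $0/0$ is read as $0$.

\begin{lemma}\label{le:chi}
Let $z\in\mathbb{R}^d$, $z_t:=M_tz$ and
$\rho_l:=\|z_{b_l}\|^2/\min_{j\le l}\|z_{b_j}\|^2$. Then $E(\rho_l)\le\chi$ for $l\ge0$.
\end{lemma}
\begin{proof}
If $\|x\|\le R$, each $P_t$ is a contraction and $\rho_l\le1$. In general, let
$s:=1+\lceil\log_2d\rceil$. By Lemma~\ref{le:basic}(a), $E(\|z_{b_l}\|^2/\|z_{b_j}\|^2)\le1$ for
each $j\le l$. This settles the case $l<s$. Otherwise, let $i:=l-s$, and let $j^*$ be the first
minimizer of $\|z_{b_j}\|$ over $j\le i$. Then
\[
E(\rho_l)\le s+E\|A'Aw\|^2,
\]
where $w:=z_{b_{j^*}}/\|z_{b_{j^*}}\|$, $A:=P_{b_i}\cdots P_{b_{j^*}+1}$ and
$A':=P_{b_l}\cdots P_{b_i+1}$. As $A'$ is independent of $w$, we have $E\|A'w\|^2\le1$. Bounding
the operator norm by the Frobenius norm and transposing,
\[
\|A'(A-I)w\|^2\le\sum_{a=1}^d\ \max_{0\le t\le b_i}
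\big\|(P_{b_i-t+1}\cdots P_{b_i}-I)A'^Te_a\big\|^2 .
\]
Condition on $A'$ and apply Lemma~\ref{le:basic}(d) to the sequence
$P_{b_i},P_{b_i-1},\dots,P_1$. Together with Lemma~\ref{le:basic}(b), this gives
\[
E\|A'(A-I)w\|^2\le3b_ih_{b_l-b_i}\le3\cdot2^i\,d/2^{l-1}\le3 .
\]
Hence $E\|A'Aw\|^2\le2(1+3)$ and $E(\rho_l)\le s+8=\chi$.
\end{proof}

\section{Proof of Lemma~\ref{le:diff}}
Let $Y_t$ be the output of SGD started at $\theta_0$ and fed the samples with indices
$t,t-1,\dots,1$, in this order. Then $D(s,t)$ has the distribution of $Y_t-Y_s$. With
$\varepsilon_j:=y_j-x_j^T\theta^*$, the step that uses sample $j$ maps $\theta-\theta^*$ to
$P_j(\theta-\theta^*)+\gamma\varepsilon_jx_j$. Thus
\[
Y_t=\theta^*-M_t^T\Delta+\sum_{j=1}^t\gamma\varepsilon_jM_{j-1}^Tx_j .
\]
Since $E(\varepsilon_jx_j)=0$, the summands are martingale differences. This gives the formula
for $E(D(s,t))$. By Assumption~1, the $j$-th summand has expected squared norm at most
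$\gamma\sigma^2h_{j-1}$. By Lemma~\ref{le:basic}(b), the series
$W:=\sum_{j\ge1}\gamma\varepsilon_jM_{j-1}^Tx_j$ converges in $L^2$, with $E(W)=0$ and
$E\|W\|^2\le\gamma\sigma^2d$. Hence $E\|\Delta+W\|^2\le\gamma c$.

Let $\eta_t:=\theta^*+W-Y_t$ and $\Sigma_t:=E(\eta_t\eta_t^T)$. The matrix inequality follows
from $Y_t-Y_s=\eta_s-\eta_t$. Moreover $\eta_t=M_t^T(\Delta+W_t)$, where
$W_t:=\sum_{j>t}\gamma\varepsilon_jP_{t+1}\cdots P_{j-1}x_j$ is distributed as $W$ and is
independent of $M_t$. Lemma~\ref{le:basic}(a) now gives
$\sum_{t\ge n}\tr(H\Sigma_t)\le\gamma^{-1}e^{-\xi n}E\|\Delta+W\|^2\le ce^{-\xi n}$.

\section{Proof of Lemma~\ref{le:probe}}\label{ap:probe}
\subsection{Bounding the running time}
Both arguments of $D$ in the definition of $D_l$ lie between $J_l\ge b_l$ and
$5(J_l+1)<10\cdot2^l$. Term $l$ is computed with probability $E(S_l)\le h_{b_l}$. It then uses
$2^l$ samples to advance the probe and at most $10\cdot2^l$ samples for $D_l$. Since $(h_t)$ is
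nonincreasing, $2^lh_{b_l}\le2\sum_{t=2^{l-1}}^{2^l-1}h_t$ for $l\ge1$. The expected time is
therefore at most $1+11\sum_l2^lh_{b_l}\le1+22d\le23d$. In particular, $G$ has finitely many
terms almost surely.

\subsection{Bounding the second moment}
Let $G_l:=\one\{S_l>U\}\Gamma_l/S_l$. If $S_l=0$, then the probe has vanished by step $b_l$, and
so $\Gamma_l=0$. Set
\[
\Omega_l:=2^{3-l}\sum_{t=b_l}^{b_{l+4}-1}\Sigma_t,\qquad a_l:=2^l\tr(H\Omega_l).
\]
Each $t$ appears in at most four of these sums, so $\sum_la_l\le32c$ by Lemma~\ref{le:diff}.
Given $u_l$, each argument of $D$ in the definition of $D_l$ lies in $[b_l,b_{l+4})$. Because
$\beta_l$ is uniform on $[2,3]$, it takes any given value with probability at most
$\min\{1,1/u_l\}\le2^{1-l}$. Lemma~\ref{le:diff} then implies
\begin{equation}\label{eq:omega}
E(D_lD_l^T\mid u_l)\preccurlyeq\Omega_l .
\end{equation}
We have $S_j\ge\min\{X_0,\dots,X_j\}/(1+X_0)$, so
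$E(X_j/S_j\mid x_0)\le\chi(1+\gamma\|x_0\|^2)$ by Lemma~\ref{le:chi}. Assumption~1 gives
$E((1+\gamma\|x\|^2)xx^T)\preccurlyeq2H$. Hence, for all $j,l\ge0$,
\begin{equation}\label{eq:key}
E\Big(\frac{X_j}{S_j}\,x_0^T\Omega_lx_0\Big)\le2\chi\,2^{-l}a_l .
\end{equation}

\emph{Diagonal terms.} Integrating over $U$ gives $E\|G_l\|_H^2=E(\|\Gamma_l\|_H^2/S_l)$. By
\eqref{eq:omega} and $\beta_l\le3$, the expectation of $\|\Gamma_l\|_H^2$ given the whole probe
is at most
\[
36\cdot2^l\gamma^2\,(x_0^T\Omega_lx_0)\sum_{t=b_l}^{b_{l+1}-1}\|v_t\|_H^2 .
\]
Given $x_0,\dots,x_{b_l}$, the last sum has expectation at most $X_l/\gamma^2$, by
Lemma~\ref{le:basic}(a). So \eqref{eq:key} yields
\begin{equation}\label{eq:diag}
E\|G_l\|_H^2\le72\chi a_l .
\end{equation}

\emph{Cross terms.} Let $l\ge j+2$. Since $S_l\le S_j$, integrating over $U$ gives
$E(G_j^THG_l)=E(\Gamma_j^TH\Gamma_l/S_j)$. Integrate next over the samples that the probe uses
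after step $b_{j+1}$. This replaces $v_{J_l}$ with $Q^nv_{b_{j+1}}$, where
$n:=J_l-b_{j+1}\ge2^{l-1}$. The operator norm of $\gamma HQ^n$ is at most
$\max_{0\le s\le1}s(1-s)^n\le2^{1-l}$. Therefore
\[
|E(G_j^THG_l)|\le72\cdot2^j\,
E\Big(\frac{\gamma\|v_{J_j}\|\,\|v_{b_{j+1}}\|}{S_j}\,|x_0^TD_j|\,|x_0^TD_l|\Big).
\]
Condition on $x_0,\dots,x_{b_j}$, $u_j$ and $u_l$. The rest of the probe, $D_j$ and $D_l$ are
then independent. By the Cauchy--Schwarz inequality and Lemma~\ref{le:basic}(a), the conditional
expectation of $\gamma\|v_{J_j}\|\|v_{b_{j+1}}\|$ is at most $X_j$. Using \eqref{eq:omega}, and
then the Cauchy--Schwarz inequality and \eqref{eq:key},
\[
|E(G_j^THG_l)|
\le72\cdot2^j\,E\Big(\frac{X_j}{S_j}\sqrt{x_0^T\Omega_jx_0}\sqrt{x_0^T\Omega_lx_0}\Big)
\le144\chi\,2^{-(l-j)/2}\sqrt{a_ja_l}.
\]
By \eqref{eq:diag}, the final bound also holds for $l=j$ and $l=j+1$. Since
$\sum_{i\in\mathbb Z}2^{-|i|/2}\le6$, every finite set $\mathcal I$ of indices satisfies
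\[
E\Big\|\sum_{l\in\mathcal I}G_l\Big\|_H^2\le864\chi\sum_{l\in\mathcal I}a_l .
\]
As $H$ is positive-definite, $\sum_lG_l$ converges to $G$ in $L^2$, and $E\|G\|_H^2\le C\chi c$.

\subsection{Calculating the mean}
We have $E(G_l)=E(\Gamma_l)$, because $\Gamma_l=0$ when $S_l=0$. By Lemma~\ref{le:diff} and
$E(v_tx_0^T)=Q^tH$,
\[
E(\Gamma_l)=\int_2^32\beta\int_{b_l}^{b_{l+1}}\gamma Q^{\lfloor u\rfloor}H
\Big(Q^{\lfloor\beta u\rfloor-\lfloor u\rfloor}-Q^{\lfloor2\beta u\rfloor-\lfloor u\rfloor}\Big)
\Delta\,du\,d\beta .
\]
The integrand decays exponentially in $u$, uniformly in $\beta$. Summing over $l$ and using
\eqref{eq:identity} gives $E(G)=\Delta$.

\section{Proof of Lemma~\ref{le:tail}}
The claims on the time and the mean follow from Lemma~\ref{le:probe} and $E(M_J)=\bar Q_n$. For
$z\in\mathbb{R}^d$, parts (c) and (a) of Lemma~\ref{le:basic} give
\[
E\|M_Jz\|_H^2\le4\|z\|_H^2\qquad\text{and}\qquad
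E\|M_Jz\|_H^2\le\frac{e^{-\xi n}\|z\|^2}{\gamma n}\le\frac{e^{-\xi n}\|z\|_H^2}{\xi n}.
\]
In particular $E\|M_J\Delta\|_H^2\le c/n$. Using the first bound if $\xi n\le1/4$ and the second
otherwise, we get $E\|M_Jz\|_H^2\le6e^{-\xi n}\|z\|_H^2$. Since $\bar G-\Delta$ is centered and
independent of $M_J$,
\[
E\|F_{n,r}\|_H^2=E\|M_J\Delta\|_H^2+E\|M_J(\bar G-\Delta)\|_H^2
\le\frac cn+6e^{-\xi n}\,\frac{\var_H(G)}r .
\]
Lemma~\ref{le:probe} completes the proof.

\section{Proof of Lemma~\ref{le:pilot}}
By Lemma~\ref{le:basic}(a) and Markov's inequality,
$\Pr(\tau>t)\le\min\{1,400de^{-\xi t}\}$. Hence $E(\tau)\le(2+\ln(400d))/\xi$. As
$\ln m\le C\ln(2d)$, this gives the bound on $E(T)$.

Let $s:=\lfloor1/(100\xi)\rfloor$. We claim that $\Pr(\tau\le s)\le1/2$. This is clear if $s=0$,
so suppose that $s\ge1$. Let $u$ be a unit eigenvector of $H$ for $\lambda_{\min}$. Then
$\zeta_t:=(1-\xi)^{-t}u^TM_tg$ is a martingale and $\zeta_0$ is standard Gaussian. Since
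$E((u^TM_sg)^2)=E\|M_s^Tu\|^2\le1$,
\[
E((\zeta_s-\zeta_0)^2)=E(\zeta_s^2)-1\le(1-2\xi s)^{-1}-1\le1/49 .
\]
If $\tau\le s$, then $|\zeta_\tau|\le1/(20\cdot0.99)$. In that case, either
$\max_{t\le s}|\zeta_t-\zeta_0|\ge1/3$ or $|\zeta_0|\le0.39$. By Doob's maximal inequality and
the bound $0.4$ on the Gaussian density, these two events have total probability at most
$9/49+0.312<1/2$. This proves the claim.

If $\tau>s$, then $\xi\tau\ge1/100$. Hence $E(e^{-\xi\tau})\le(1+e^{-1/100})/2\le e^{-1/250}$,
and $E(e^{-\xi T})\le1/m$ by independence.

\section{Proof of Theorem~\ref{th:lower}}
Replacing $(x,y)$ with $(x/R,(y-x^T\theta_0)/\sqrt{\bar c})$ and $\mu$ with $\mu/R^2$, we may
suppose that $R=\bar c=1$ and $\theta_0=0$. Let
$\epsilon:=\sup_{\mathcal P_b}E\|\hat\theta-\theta^*\|_H^2$, which we may suppose finite. Then
$E\|\hat\theta\|^2\le1+\epsilon/\mu$ on $\mathcal P_b$. By \eqref{eq:bv}, we have to show that
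$\epsilon\ge\Lambda/(1200K)$. In this appendix, $\hat\theta_i$ is the $i$-th coordinate of
$\hat\theta$. Let
\[
n:=\min\big\{d,\ \lfloor\log_8(1/(\mu K))\rfloor\big\}.
\]
If $n\le14$ then $\Lambda\le32$, and if $n\ge15$ then $\Lambda\le3n$. So it suffices to prove
that $\epsilon\ge1/(4K)$ in all cases, and that $\epsilon\ge n/(400K)$ when $n\ge15$.

\subsection{The bound $\epsilon\ge1/(4K)$}
Let $0<\alpha\le(2d)^{-1/2}$ and $s\in\{-1,1\}^d$. Let $x$ be uniform on $\{e_1,\dots,e_d\}$, and
let $y$ be $\alpha x^Ts$ plus independent centered Gaussian noise with variance $1/(2d)$. This
distribution is in $\mathcal P_b$ and has $\theta^*=\alpha s$. Let $\pi_s$ be the resulting law
on $\mathcal F_N$, and $E_s$ the corresponding expectation.

Suppose that $s$ and $s'$ differ only in coordinate $i$. The Kullback--Leibler divergence per
sample is $4\alpha^2$. By Wald's identity, the divergence between $\pi_s$ and $\pi_{s'}$ is at
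most $4\alpha^2K$, and hence so is $\int(\sqrt{d\pi_s}-\sqrt{d\pi_{s'}})^2$. Unbiasedness and the
Cauchy--Schwarz inequality give
\[
4\alpha^2=\Big(\int\hat\theta_i\,(d\pi_s-d\pi_{s'})\Big)^2
\le4\alpha^2K\cdot2\big(E_s(\hat\theta_i^2)+E_{s'}(\hat\theta_i^2)\big).
\]
The average of $E_s(\hat\theta_i^2)$ over $s$ is thus at least $1/(4K)$, for each $i$. Since
$H=I/d$, we get $\epsilon\ge1/(4K)-\alpha^2$. Now let $\alpha$ go to $0$.

\subsection{A prior on noiseless regressions}
From now on $n\ge15$. Let $p=(p_0,p_1,\dots,p_n)$ have the Dirichlet distribution with parameters
$(K,1/n,\dots,1/n)$, and let $s=(s_1,\dots,s_n)$ be an independent vector of independent uniform
signs. Set $\eta:=1-d\mu\ge1/2$. Given $(p,s)$, let
\[
x=\begin{cases}
-e_j&\text{with probability }\mu,\text{ for }1\le j\le d,\\
e_i&\text{with probability }\eta p_i,\text{ for }1\le i\le n,\\
0&\text{with probability }\eta p_0,
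\end{cases}
\]
and let $y=x^T\theta^*$, where $\theta^*:=n^{-1/2}\sum_{i\le n}s_ie_i$. Then
$H=\mu I+\eta\sum_{i\le n}p_ie_ie_i^T$ and $\|\theta^*\|=1$, so this distribution is in
$\mathcal P_b$, with $\sigma=0$. Below, expectations include the prior, and sums over $i$ range
from $1$ to $n$. By unbiasedness and $\sum_iE(p_i)=1/(K+1)$,
\begin{equation}\label{eq:Vupper}
\mathcal V:=E\Big(\sum_ip_i\hat\theta_i^2\Big)\le2\epsilon+\frac1{nK}.
\end{equation}

Among the first $t$ samples, let $\nu_i(t)$ count those with $x=e_i$. Let $A_t$ be $K+1$ plus the
number of those with $x\in\{0,e_1,\dots,e_n\}$. The likelihood factorizes, so $p$ and $s$ are
independent given $\mathcal F_t$. The sign $s_i$ remains uniform unless $e_i$ or $-e_i$ has been
observed, and $p$ remains Dirichlet, with
\begin{equation}\label{eq:post}
E(p_i\mid\mathcal F_t)=(\nu_i(t)+1/n)/A_t .
\end{equation}
Decomposing over the events $\{N=t\}$ shows that these statements also hold at time $N$.

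\subsection{A drift inequality}
Let $\psi(0):=0$ and $\psi(\nu):=1/(2\nu-1)$ for $\nu\ge1$. Set $\Psi_t:=\sum_i\psi(\nu_i(t))$.

\begin{lemma}\label{le:urn}
We have $E(A_N\Psi_N)\le8K$.
\end{lemma}
\begin{proof}
Condition on $\mathcal F_t$, drop the index $t$, and write $\Psi'$ for $\Psi_{t+1}$. If the next
covariate is of the form $-e_j$, then $A$ and $\Psi$ do not change. Condition on the opposite
event, and write $E'$ for the resulting expectation. Then $A$ increases by $1$. By
\eqref{eq:post}, $\Psi$ increases by $1$ with probability at most $1/A$. For each $i$ with
$\nu_i\ge1$, the covariate is $e_i$ with probability at least $\nu_i/A$, and $\Psi$ then
decreases by
\[
\delta_i:=\psi(\nu_i)-\psi(\nu_i+1)=\frac{2\psi(\nu_i)}{2\nu_i+1}.
\]
Since $\frac23\psi(\nu_i)\le\nu_i\delta_i\le\psi(\nu_i)$ and $\delta_i\le\min\{1,\Psi\}$,
\[
A\,E'(\Psi'^2-\Psi^2)\le2\Psi+1-\sum_{i:\nu_i\ge1}\nu_i\delta_i(2\Psi-\delta_i)
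\le1+3\Psi-\tfrac43\Psi^2 .
\]
As $1\le(A+1)/A\le3/2$, it follows that
\[
E'\big((A+1)\Psi'^2\big)-A\Psi^2=\Psi^2+(A+1)E'(\Psi'^2-\Psi^2)
\le\tfrac32(1+3\Psi)-\tfrac13\Psi^2\le17 .
\]
Thus $A_t\Psi_t^2-17t$ is a supermartingale starting at $0$. Optional stopping at $\min\{N,t\}$
and Fatou's lemma give $E(A_N\Psi_N^2)\le17K$. Also $E(A_N)\le K+1+E(N)\le3K$. By the
Cauchy--Schwarz inequality, $E(A_N\Psi_N)\le\sqrt{51}\,K\le8K$.
\end{proof}

\subsection{The bound $\epsilon\ge n/(400K)$}
Let $f_i:=\one\{p_i\ge n\mu\}$. The variable $p_i$ has the Beta distribution with parameters
$a=1/n$ and $b=K+1-a\in[1,2K]$. Euler's function satisfies $\Gamma(1+a)\ge1/2$ and, by
log-convexity, $\Gamma(a+b)\le b^a\Gamma(b)$. Since $\mu K\le8^{-n}$ and $2n\le2^n$,
\[
\Pr(p_i<n\mu)\le\frac{(n\mu)^a\,\Gamma(a+b)}{\Gamma(1+a)\Gamma(b)}
\le2(2Kn\mu)^{1/n}\le\frac12 .
\]
Unbiasedness gives $E(s_i\hat\theta_i\mid p,s)=n^{-1/2}$. Hence
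$E(\sum_if_is_i\hat\theta_i)\ge\sqrt n/2$.

Let $\mathcal A_i$ and $\mathcal B_i$ be the events that $e_i$ and $-e_i$, respectively, appear
among the first $N$ covariates. Outside $\mathcal A_i\cup\mathcal B_i$, the sign $s_i$ is uniform
given $\mathcal F_N$ and $p$. That event therefore contributes $0$ to $E(f_is_i\hat\theta_i)$,
and so
\begin{equation}\label{eq:split}
\frac{\sqrt n}2\le E\Big(\sum_i\one_{\mathcal A_i}|\hat\theta_i|\Big)
+E\Big(\sum_i\one_{\mathcal B_i}f_i|\hat\theta_i|\Big).
\end{equation}
Let $\hat p_i:=E(p_i\mid\mathcal F_N)$, so that $\mathcal V=E(\sum_i\hat p_i\hat\theta_i^2)$. On
$\mathcal A_i$, \eqref{eq:post} gives $1/\hat p_i\le2A_N\psi(\nu_i(N))$. By the Cauchy--Schwarz
inequality and Lemma~\ref{le:urn}, the first term on the right of \eqref{eq:split} is at most
\[
\sqrt{\mathcal V}\,\Big(E\sum_i\frac{\one_{\mathcal A_i}}{\hat p_i}\Big)^{1/2}
\le\sqrt{2\mathcal V\,E(A_N\Psi_N)}\le4\sqrt{\mathcal VK}.
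\]
By Wald's identity, $\Pr(\mathcal B_i)\le\mu K$. The second term is therefore at most
\[
\sqrt{\mathcal V}\,\Big(E\sum_i\frac{\one_{\mathcal B_i}f_i}{p_i}\Big)^{1/2}
\le\sqrt{\mathcal V}\,\Big(\frac{n\mu K}{n\mu}\Big)^{1/2}=\sqrt{\mathcal VK}.
\]
Thus $\mathcal V\ge n/(100K)$. By \eqref{eq:Vupper} and $n^2\ge200$, we obtain
$2\epsilon\ge n/(100K)-1/(nK)\ge n/(200K)$, as required.
\end{document}
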